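# A Sample Complexity Dichotomy for Safe Domain Model Acquisition without Action Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted action models can be synthesised from state traces that name the executed actions but omit their arguments. A model that explains such traces may still allow steps that are impossible in the real domain. We study how many traces are needed to learn a *safe* model, which allows only real steps, that also allows most future traces.

We consider fully observed states, any log format, and bounded numbers of STRIPS schemas, parameters and predicate arguments. The learner may have prior knowledge about a fixed set of predicates. It has none about $m$ further predicates, except that no logged action both adds and deletes the same fact of these. We prove that the worst-case number of traces is either $\Theta(m^w)$ for an integer $w$, or $2^{\Theta(m)}$. The exponent $w$ is a covering number of the ground actions that the log cannot tell apart, and a polynomial-time algorithm attains it.

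For actions whose arguments are distinct and all occur in the effects, and whose effects each change the state, we compute the strongest safe model. When names are logged, the exponent depends only on the predicate arity and the symmetry group of the effects. It is $1$ for asymmetric effects, and $\lfloor (k+1)^2/4\rfloor$ for $k$ interchangeable parameters and unary predicates. In contrast, one parameter outside the effects can force exponentially many traces, even when the precondition determines its value.

## 1 Introduction

Domain model acquisition builds the action schemas needed by a planner from logs of an environment. Most methods expect every logged step to list the arguments of its action. Balyo et al. (2024) point out that real logs, such as those of games, often contain only an action name. Their algorithm L1 finds schemas that explain such logs, and they propose dropping the names as the next step.

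This leaves open whether a model learned in this way can be trusted. With logged, distinct arguments and bounded arities, SAM (Juba, Le, and Stern 2021) learns a model that never allows an impossible step, from a number of traces linear in the number of predicates. L1 has no such guarantee, and its experiments show missing preconditions. The difficulty is already present in very small cases.

**Example.** An action adds $d(x)$ and $d(y)$. It is seen to add $d(a)$ and $d(b)$, once in the state $\{p(a),q(a)\}$ and once in $\{p(a),q(b)\}$. L1 fixes one substitution per step and intersects the lifted states. Up to symmetry, it obtains either the precondition $p(x)$ or the precondition $q(x)$. Both explain the log, and each is unsafe if the other is the true one. A safe model must require $(p(x)\lor p(y))\land(q(x)\lor q(y))$.

In this paper, we determine what safety costs when arguments, and possibly names, are missing. Our main result, Theorem 1, concerns boundedly many schemas of bounded arity. Their predicates consist of a fixed core and $m$ *free* predicates of arity $r$, and no logged action may both add and delete the same free fact. If the label and the core facts of a step leave boundedly many candidate ground actions, the optimal number of traces is $\Theta(m^w)$ for an explicit integer $w$. Otherwise it is $2^{\Theta(m)}$. The linear rate of SAM survives exactly when the candidate is unique.

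We then study *transparent* actions, whose arguments are distinct and all occur in the effects, and whose effects each change the state. Here the exponent is an invariant $w_r(G)$ of the symmetry group $G$ of the effects. The table lists consequences for constant accuracy and confidence. Its first three rows concern fixed effects, which the learner need not know.

| Situation | Traces in the worst case |
|---|---|
| Transparent, names logged, asymmetric effects | $\Theta(m)$ |
| Transparent, names logged, symmetry group $G$ | $\Theta(m^{w_r(G)})$ |
| Transparent, no names, up to $c$ schemas with equal effects | $\Theta(m^{c\,w_r(G)})$ |
| A single unconstrained parameter, a fixed number $n$ of objects | $\Theta(m^n)$ |
| The same with any number of objects | $2^{\Theta(m)}$ |
| No bound on the number of parameters, $n+2$ objects | $\Omega(2^{mn^r}/(mn^r))$ |

The lower bounds hold for every learner, whatever its running time or output language.

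## 2 Preliminaries

A *state* is a set of ground facts over a finite set of objects. An *action schema* $a$ has a name, parameters, and sets $\mathit{pre}(a)$, $\mathit{add}(a)$ and $\mathit{del}(a)$ of atoms over these parameters. Where we say so, it may also have a *guard*, a conjunction of negated atoms and inequalities. Types can be treated as static unary predicates. A *model* is a finite set of schemas with distinct names.

A *ground action* $(a,\sigma)$ consists of a schema name and a substitution of objects, not necessarily distinct, for its parameters. We write $u\sigma$ for the image of a tuple, an atom or a set $u$. The ground action is applicable in $S$ if its preconditions and guard hold there. It then yields $(S\setminus \mathit{del}(a)\sigma)\cup \mathit{add}(a)\sigma$.

A *log format* is a known, polynomial-time function that assigns a label to each ground action. The label may be the whole ground action, its name with some arguments, its name alone, or a constant. A *transition* is a triple $R=(S,l,S')$ together with its object set. A ground action *explains* $R$ if it has label $l$, is applicable in $S$, and yields $S'$. We write $B_M(R)$ for the set of ground actions that explain $R$ in the model $M$, and $T(M)$ for the set of transitions with $B_M(R)\neq\emptyset$. A *trace* is a finite sequence of consecutive transitions.

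A learner receives $t$ independent traces from an unknown distribution on the traces of an unknown model $M^*$. It outputs a description of a set $\widehat T$ of *allowed* transitions. The output is

- *safe* if $\widehat T\subseteq T(M^*)$, and
- *$\varepsilon$-complete* if a fresh trace lies entirely in $\widehat T$ with probability at least $1-\varepsilon$.

These notions adapt safety and adequacy from Juba, Le, and Stern (2021). Every plan of a safe output corresponds to a real plan with the same states and labels.

Given a class of models and the traces admissible for each, the *sample complexity* is the least $t$ for which some learner achieves both properties with probability at least $1-\delta$, for every model and every distribution on its admissible traces. Throughout, $0<\varepsilon,\delta\le 1/8$. Our algorithms are always safe, whereas our lower bounds also cover learners that are unsafe with probability $\delta$.

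We use two standard arguments. A *test* is a set of transitions, and it *survives* if it contains every observed transition.

**Lemma 1.** *Fix $\tau$ tests and a set $W$ containing every transition that can be observed. If $t\ge(\tau+\ln(1/\delta))/\varepsilon$, then the intersection of $W$ with the surviving tests is $\varepsilon$-complete with probability at least $1-\delta$.*

*Proof.* There are at most $2^\tau$ possible intersections. One that is not $\varepsilon$-complete contains all $t$ traces with probability at most $e^{-\varepsilon t}$. The claim follows by a union bound. ∎

A *star* is a family of pairs $(M_i,R_i)$, with models from the class, such that $R_i\notin T(M_i)$, while $R_i$ is an admissible one-step trace of $M_j$ for all $j\ne i$.

**Lemma 2.** *If there is a star of size $s+1\ge6$, then the sample complexity is $\Omega((s+\ln(1/\delta))/\varepsilon)$, with an absolute constant.*

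*Proof.* Index the star by $0,\dots,s$. Choose $j\in\{1,\dots,s\}$ uniformly and let $M^*=M_j$. Give $R_0$ probability $1-8\varepsilon$, and each $R_i$ with $i\notin\{0,j\}$ probability $8\varepsilon/(s-1)$.

Suppose $t\le (s-1)/(64\varepsilon)$. By Markov's inequality, with probability at least $3/4$, at least $(s+1)/2$ of the indices $1,\dots,s$ are unseen. Given the sample and the learner's coins, $j$ is uniform among these. Success requires that the set $\{i\ge1:R_i\notin\widehat T\}$ contain $j$ and have at most $1+(s-1)/8$ elements. Its conditional probability is therefore at most $(s+7)/(4(s+1))\le1/2$. The learner fails with probability at least $3/8>\delta$.

For the second term, a learner given only copies of $R_0$ must reject $R_1$ with probability at least $1-\delta$, because the true model may be $M_1$. Now let $M^*=M_2$, and give $R_1$ probability $2\varepsilon$ and $R_0$ the rest. The learner fails with probability at least $(1-\delta)(1-2\varepsilon)^t\ge\frac78e^{-4\varepsilon t}$, which must be at most $\delta$. ∎

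## 3 Related Work

The closest work falls into three groups.

The first group learns safe models from fully specified actions. Stern and Juba (2017) introduced the problem for grounded domains, and SAM solves it for lifted ones. Mordoch et al. (2024) prove matching sample bounds for conditional effects, with an exponent set by the length of the conditions. Our exponent arises for ordinary STRIPS actions and measures the ambiguity of the log.

The second group learns without some or all arguments. Bonet and Geffner (2020) use labelled state graphs, and Suárez-Hernández et al. (2020) compile action discovery into planning. L1 uses a SAT encoding, and its authors show that synthesis with a given number of parameters is graph isomorphism hard. SYNTH (Jansen, Gösgens, and Geffner 2025) recovers arguments that are uniquely determined by stratified preconditions, and Gösgens, Jansen, and Geffner (2026) extend it to hidden predicates. Their guarantees concern sufficiently rich sets of traces. Reiter, Gebler, and Geffner (2026) learn from action names by gradient descent, and attribute several failures of L1 to parameters that occur in no effect. We know of no earlier matching sample bounds for safe learning without arguments.

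The third group comes from learning theory. Learning from positive examples with one-sided error was characterised by Natarajan (1987) and Kivinen (1995). Lemma 1 is the Occam argument of Blumer et al. (1987), and our stars are a one-sided form of those of Hanneke and Yang (2015). A disjunction of $b$ conjunctions can be learned through clauses of length $b$ (Valiant 1984; Pitt and Valiant 1988). Our algorithms build on this idea, which gives the exponent $b$ for $b$ candidate substitutions and known effects. We identify the optimal exponent, which can be far smaller, and also handle unknown effects. Haussler (1989) and ten Cate et al. (2022) give computational hardness results for existential conjunctions. Our lower bounds are statistical and need no complexity assumption.

## 4 Safe Domain Model Acquisition

A modeller usually knows something about a few central predicates, such as those for positions and inventories. The log also contains many other predicates that may or may not matter. We keep the former fixed and let the number of the latter grow.

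### 4.1 Task

The following data are fixed and known to the learner:

- a log format and an arity $r\ge1$;
- a finite, possibly empty set $F$ of *core predicates*;
- a finite set $\mathcal K$ of *core models* over $F$, with guards permitted, each having at most $A$ schemas with between $1$ and $k$ parameters;
- an arbitrary set $\mathcal C$ of transitions over $F$.

The set $\mathcal K$ can range from a single model to all models within the bounds. The set $\mathcal C$ can express state invariants or limit the number of objects.

In addition, there are $m$ *free predicates* of arity $r$. The true model is obtained from a core model by giving its schemas arbitrary further preconditions, add effects and delete effects over the free predicates. A transition $R$ is *admissible* if its restriction $R|_F$ lies in $\mathcal C$ and it is explained by a ground action that does not both add and delete the same free fact. A trace is admissible if its transitions are. Repeated arguments are permitted, as are effects that leave a fact unchanged.

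We say that $(a,\sigma)$ *fits* $R=(S,l,S')$ on a free predicate $p$ if the following hold, with all sets restricted to $p$:

$$\mathit{pre}(a)\sigma\subseteq S,\qquad \mathit{add}(a)\sigma\subseteq S',\qquad \mathit{del}(a)\sigma\cap S'=\emptyset, \tag{1}$$

$$S'\setminus S\subseteq \mathit{add}(a)\sigma,\qquad S\setminus S'\subseteq \mathit{del}(a)\sigma. \tag{2}$$

In a model with core $K$, a ground action explains $R$ without adding and deleting the same free fact exactly when it lies in $B_K(R|_F)$ and fits $R$ on every free predicate.

#### Width

Let $B$ be a finite set of ground actions and $Z$ a set of objects. Let $B_Z$ consist of the members of $B$ whose arguments include all of $Z$. Define *cells* and *gaps* by

$$\mathrm{Cell}(a,u,v)=\{(a,\sigma):u\sigma=v\},\qquad \mathrm{Gap}(a,U,v)=\{(a,\sigma):v\notin U\sigma\}.$$

Here $u$ is an $r$-tuple of parameters of $a$, $U$ is a set of such tuples, and $v$ is an $r$-tuple of objects. For gaps we require $v\in Z^r$. A cell describes the ground actions refuted by one fact with the wrong truth value. A gap describes those that fail to produce one observed change.

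A cover of $B_Z$ is *irredundant* if each of its members contains an element of $B_Z$ that lies in no other member. Every finite cover has an irredundant subcover. The *width* of $B$ is the largest size, over all $Z$, of an irredundant cover of $B_Z$ by cells and gaps.

**Lemma 3.** *Let $B=B_K(R)$ be nonempty, where $K\in\mathcal K$. Some parameter of some schema takes at least $(|B|/A)^{1/k}$ values in $B$, and*

$$(|B|/A)^{1/k}\le \mathrm{width}(B)\le|B|.$$

*The width is $1$ if and only if $|B|=1$.*

*Proof.* Irredundancy gives the upper bound. Some schema has at least $|B|/A$ instances in $B$, which gives the first claim. Take $Z=\emptyset$ and choose one parameter $x$ in each schema $a$. The cells $\mathrm{Cell}(a,(x,\dots,x),(o,\dots,o))$ that meet $B$ partition it, and so form an irredundant cover. This gives the lower bound. If $|B|\ge2$, the parameters can be chosen so that there are at least two parts. ∎

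Finally, let

$$b=\sup |B_K(R)|,\qquad w=\sup\mathrm{width}(B_K(R)),$$

with both suprema over $K\in\mathcal K$ and $R\in\mathcal C$. We assume $b\ge1$, since otherwise no transition is admissible. By Lemma 3, $w$ is finite exactly when $b$ is, and $w=1$ exactly when $b=1$.

**Example.** Suppose that, in every core model, the label and the core facts single out the ground action. This can happen for a pickup whose item is visible in the change and whose location is the player's unique location. Then $w=1$.

At the other extreme, let $F=\emptyset$, with one schema of $k\le r$ parameters, $n$ objects, and only names logged. All $n^k$ substitutions are candidates, and each is a cell by itself. Then $w=n^k$.

### 4.2 Complexity

We first show that every irredundant cover can be turned into a star.

**Lemma 4.** *Let $K\in\mathcal K$ and $R\in\mathcal C$. If $B_K(R)_Z$ has an irredundant cover $H_1,\dots,H_d$ by cells and gaps, with $1\le d<m$, then there is a star of size $\lfloor (m-1)/d\rfloor^d$. If $Z=\emptyset$, its models extend $K$ by preconditions only.*

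*Proof.* Let $q=\lfloor (m-1)/d\rfloor$. Reserve a free predicate $p_0$ and $d$ groups of free predicates $p_{j,1},\dots,p_{j,q}$. For each $y\in\{1,\dots,q\}^d$ we extend $K$ to a model $M_y$, and $R$ to a transition $R_y$. Every free fact is true in both states of $R_y$, except as stated below.

- If $Z\neq\emptyset$, the facts $p_0(o,\dots,o)$ with $o\in Z$ are false in the first state. Every schema of $M_y$ adds all $p_0$-atoms over its parameters.
- If $H_j=\mathrm{Cell}(a,u,v)$, the fact $p_{j,y_j}(v)$ is false in both states. In $M_y$, the schema $a$ has the precondition $p_{j,y_j}(u)$.
- If $H_j=\mathrm{Gap}(a,U,v)$, the fact $p_{j,y_j}(v)$ is false in the first state. Every schema of $M_y$ adds all atoms of group $j$ over its parameters, except that $a$ adds $p_{j,y_j}(u)$ only for $u\in U$.

If $Z=\emptyset$ there are no gaps, so only preconditions are introduced. No model deletes a free fact.

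Consider the model $M_y$, the transition $R_z$, and $g\in B_K(R)$. The action $g$ fits on $p_0$ exactly when $g\in B_K(R)_Z$. We claim that such a $g$ fails to fit on group $j$ exactly when $y_j=z_j$ and $g\in H_j$.

For a cell, the only false fact of the group is $p_{j,z_j}(v)$, and $g$ requires it in precisely this case. For a gap, the only changed fact is $p_{j,z_j}(v)$. Since $v\in Z^r$, some tuple of parameters of $g$ is mapped to $v$. Thus $g$ adds this fact unless the exception applies and $v\notin U\sigma$. This proves the claim.

If $y=z$, every $g$ fails, because the $H_j$ cover $B_K(R)_Z$. If $y_j\ne z_j$, an element of $B_K(R)_Z$ that lies only in $H_j$ explains $R_z$. ∎

**Theorem 1.** *Consider the task of Section 4.1 for sufficiently large $m$. Constants may depend on the fixed data, but not on $m$, $\varepsilon$ or $\delta$.*

*(a) If $b<\infty$, the sample complexity is*

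$$\Theta\!\left(\frac{m^w+\ln(1/\delta)}{\varepsilon}\right).$$

*(b) If $b=\infty$, it is $\big(2^{\Theta(m)}+\Theta(\ln(1/\delta))\big)/\varepsilon$.*

*Proof.* (a) The supremum defining $w$ is attained, so Lemmas 4 and 2 give the lower bound. The upper bound is Theorem 2 below.

(b) For the upper bound, apply Lemma 1 with the test $T(M)$ for each of the at most $|\mathcal K|\,8^{Ak^rm}$ models $M$. The output is safe because $T(M^*)$ survives.

For the lower bound, let $L=\lfloor(m-1)/2\rfloor$. By Lemma 3, there are $K$, $R$ and a parameter $x$ of a schema $a$ that takes distinct values $o_1,\dots,o_L$ in $B_K(R)$. We use free predicates as unary ones by repeating their argument. A predicate $p_0$, false everywhere, is made a precondition of every schema other than $a$. Reserve further predicates $p_{j,\beta}$ for $1\le j\le L$ and $\beta\in\{0,1\}$.

For $y\in\{0,1\}^L$, let $M_y$ give $a$ the preconditions $p_{j,y_j}(x)$ for all $j$. For $z\in\{0,1\}^L$, let $R_z$ extend $R$ with unchanging free facts, where $p_{j,\beta}(o_e)$ is true exactly when

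$$(j<e\text{ and }\beta=z_j),\quad\text{or}\quad (j=e\text{ and }\beta\ne z_j),\quad\text{or}\quad j>e.$$

All other free facts are false. In $R_z$, an object satisfies the new preconditions of $a$ in $M_y$ exactly when it is $o_e$ for the first position $e$ at which $y$ and $z$ differ. Hence these pairs form a star of size $2^L$, and Lemma 2 applies. ∎

Part (b) already applies to one action with one unlogged parameter, whose only effect is a nullary fact. In its proof, the precondition determines the value of that parameter in every logged step. Uniqueness of an implicit argument therefore does not by itself make safe learning feasible.

### 4.3 Algorithm

The algorithm never commits to a substitution for an observed step. It records which small fragments of a model remain possible.

A *pattern* consists of a core model $K$, a set $Q$ of free predicates, and an extension of $K$ by preconditions and effects over $Q$. A pair $(R,Z)$ *passes* the pattern if some member of $B_K(R|_F)_Z$ fits $R$ on every predicate in $Q$. Let $Z(R)$ be the set of objects in the free facts that change in $R$. We say that $R$ passes if $(R,Z(R))$ does.

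Let $W_d$ be the set of transitions $R$ with $\mathrm{width}(B_K(R|_F))\le d$ for every $K\in\mathcal K$.

**Algorithm 1** (with parameter $d$).

1. List all patterns with $|Q|\le d$.
2. Discard each pattern that some observed transition fails.
3. Allow the transitions in $W_d$ that pass all surviving patterns.

**Lemma 5.** *Let $M$ have core $K$, let $R\in W_d$, and let $Z\supseteq Z(R)$. Suppose that $(R,Z)$ passes every pattern obtained by restricting $M$ to the core and at most $d$ free predicates. Then $R\in T(M)$.*

*Proof.* Suppose otherwise. Then every $(a,\sigma)\in B_K(R|_F)_Z$ violates (1) or (2) on some free predicate $p$.

A violation of (1) is witnessed by an atom $p(u)$ of $a$ whose instance has the wrong truth value. All members of $\mathrm{Cell}(a,u,u\sigma)$ have the same violation.

A violation of (2) is witnessed by a changed fact $p(v)$ with $v\notin U\sigma$, where $U$ lists the argument tuples of the add effects, or of the delete effects, of $a$ on $p$. Here $v\in Z^r$, and all members of $\mathrm{Gap}(a,U,v)$ have the same violation.

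These cells and gaps cover $B_K(R|_F)_Z$. An irredundant subcover has at most $d$ members. Let $Q$ contain the witnessing predicate of each. No member of $B_K(R|_F)_Z$ fits on all of $Q$, contrary to the assumption. ∎

**Theorem 2.** *For every fixed $d$, Algorithm 1 is always safe on admissible traces and runs in polynomial time. The allowed transitions from a given state can be listed in polynomial time. If $b<\infty$ and $d=w$, then $O((m^w+\ln(1/\delta))/\varepsilon)$ traces make the output $\varepsilon$-complete with probability at least $1-\delta$.*

*Proof.* A ground action that explains $R$ has all of $Z(R)$ among its arguments. By admissibility, every restriction of $M^*$ therefore survives. Lemma 5 now gives safety.

There are at most $|\mathcal K|(m+1)^d\,8^{Ak^rd}=O(m^d)$ patterns, and $W_w$ contains every admissible transition. Lemma 1 gives the sample bound.

On $n$ objects, a pattern is checked by trying at most $An^k$ ground actions. Membership in $W_d$ is also decidable in polynomial time. By Lemma 3, a set of more than $Ad^k$ ground actions has width above $d$. A smaller set involves boundedly many objects, so its width can be found by exhaustive search.

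To list the allowed transitions from $S$, enumerate the labels and core successors produced by ground actions of core models, keeping those that meet the width condition. For each, and for each set $Z$ of at most $k$ objects, construct the rest of the successor one free predicate at a time.

At stage $j$, try each of the at most $2^{k^r}$ ways to change the $j$-th predicate within $Z^r$. Keep a partial transition if, together with $Z$, it passes all surviving patterns on the first $j$ predicates. Apply Lemma 5 to the restriction of $M^*$ to the core and these predicates. It shows that every kept partial transition is produced by a ground action of that restriction. So at most $An^k$ are kept at any stage.

At the end, output the transitions with $Z(R)=Z$. They are allowed by construction. Conversely, every allowed transition is real, so it is considered and passes each stage. ∎

### 4.4 Transparent Actions

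For a natural class of actions, we need neither a core nor a known number of parameters, and the output can be written in PDDL.

A schema is *transparent* if

- every parameter occurs in an effect;
- its delete effects are among its preconditions;
- its guard states exactly that its arguments are distinct and its add effects are false.

The last two conditions combine the injective binding assumption of SAM with the well-formedness assumption of SYNTH. In this subsection, all predicates have arity at most $r$, and the log contains either names or constant labels.

The *kind* of a schema is its label together with $(\mathit{add},\mathit{del})$, up to renaming. The kind of a transition is its label together with $(S'\setminus S,S\setminus S')$, up to renaming. A transparent schema produces only transitions of its own kind. We consider transparent models with at most $c$ schemas of each kind, where $c$ is known. When names are logged, $c=1$.

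Fix a representative of a kind $E$, with parameter set $X$. Let $N_E$ be the number of atoms over $X$. The *symmetry group* $G_E$ consists of the permutations of $X$ that preserve both effect sets.

For a permutation group $G$ on $X$, let $w_r(G)$ be the largest size of an irredundant cover of $G$ by cells

$$\{\pi\in G:u\pi=v\},\qquad u,v\in X^r.$$

Put $w_E=w_r(G_E)$, with $w_E=1$ if $X$ is empty.

#### Preconditions

A *matching* of a transition of kind $E$ is an injective substitution that maps the add and delete effects onto the observed additions and deletions. If $\sigma$ is one matching, the matchings are exactly $\pi\sigma$ for $\pi\in G_E$.

A *candidate* is a tuple $(P_1,\dots,P_c)$ of sets of at most $w_E$ atoms over $X$. A transition of kind $E$ passes it if $P_e\sigma\subseteq S$ for some $e$ and some matching $\sigma$.

**Algorithm 2.** For each observed kind $E$:

1. Read the effects from one transition of that kind.
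2. Keep the candidates passed by all observed transitions of that kind.
3. Output a schema with this label and these effects, the conditions required by transparency, and the further precondition

$$\bigwedge_{(P_1,\dots,P_c)\text{ kept}}\ \ \bigvee_{e\le c,\ \pi\in G_E}\ \ \bigwedge_{f\in P_e} f\pi .$$

For bounded $r$, $c$ and number of parameters, this takes polynomial time. When $c=1$ and $G_E$ is trivial, step 2 is the usual intersection of lifted states.

**Theorem 3.** *For transparent models with at most $c$ schemas of each kind, the following hold.*

*(a) Algorithm 2 allows exactly the transitions that lie in $T(M)$ for every model $M$ of the class that explains the traces. It is thus safe, and no always-safe learner allows more.*

*(b) Its output is $\varepsilon$-complete with probability at least $1-\delta$ once*

$$t\ge\frac1\varepsilon\Big(2\sum_E (N_E+1)^{c\,w_E}+\ln\frac1\delta\Big),$$

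*where $E$ ranges over the kinds of $M^*$.*

*(c) Suppose that $E$ has at least one parameter, and that $m>6c\,w_E$ predicates of arity $r$ do not occur in its effects. Even a learner told that all schemas have kind $E$ needs*

$$\Omega\!\left(\frac1\varepsilon\Big(\Big\lfloor\frac{m-1}{c\,w_E}\Big\rfloor^{c\,w_E}+\ln\frac1\delta\Big)\right)\ \text{traces.}$$

*Proof.* (a) The output allows exactly the transitions of observed kinds that pass all kept candidates.

Let $M$ explain the traces, and let $R\notin T(M)$ have an observed kind $E$. Let $\mathit{pre}_1,\dots,\mathit{pre}_c$ be the preconditions of the schemas of that kind in $M$, renamed to the representative and repeated if necessary. Fix a matching $\sigma$ of $R$ and an index $e$.

For each $\pi\in G_E$, some atom of $\mathit{pre}_e$ is false in $S$ under $\pi\sigma$. If one such atom is nullary, let $P_e$ consist of it. Otherwise, pad the arguments of each such atom to a tuple $u\in X^r$ by repetition. The atom is false under $\pi'\sigma$ whenever $u\pi'=u\pi$. These cells cover $G_E$, and we let $P_e$ consist of the at most $w_E$ atoms of an irredundant subcover.

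The candidate $(P_1,\dots,P_c)$ is kept because $P_e\subseteq \mathit{pre}_e$ for every $e$. The transition $R$ fails it, and so is rejected.

Conversely, let $R$ be rejected. If its kind was not observed, remove all schemas of that kind from $M^*$. If it fails a kept candidate, replace the schemas of its kind by transparent schemas with the same label and effects, and with preconditions $\mathit{del}\cup P_e$ for $e\le c$. In either case, the resulting model explains the traces but not $R$.

(b) Let $W$ contain the transitions whose kind occurs in $M^*$. For each such kind $E$, take the test "is not of kind $E$". For each of its at most $(N_E+1)^{c\,w_E}$ candidates, take the test "is not of kind $E$, or passes the candidate". The output is the intersection of $W$ with the surviving tests, so Lemma 1 applies.

(c) Let $K$ consist of $c$ transparent schemas of kind $E$ whose only preconditions are their delete effects. Use $X$ as the object set, and let $R$ lead from the state $\mathit{del}$ to the state $\mathit{add}$. Then $B_K(R)$ consists of $c$ disjoint copies of $G_E$, so it has an irredundant cover by $c\,w_E$ cells. Lemma 4 with $Z=\emptyset$ gives a star of transparent models with the same effects. Apply Lemma 2. ∎

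In particular, if different schemas are known to have different effects up to renaming, action names can be dropped without changing the exponent.

#### Symmetries

It remains to understand the exponent itself.

**Theorem 4.** *Let $G$ be a permutation group on $k\ge1$ parameters, and let $w=w_r(G)$.*

*(a) We have $w\le\min(|G|,k^{2r})$, and $w=1$ exactly when $G$ is trivial. If only the identity fixes some $r$-tuple, then $w=|G|$.*

*(b) If $r\ge2$, then $|G|\le w^{w-1}$. Hence a family of effects has bounded exponents exactly when its symmetry groups have bounded order.*

*(c) For the full symmetric group, $w=\lfloor(k+1)^2/4\rfloor$ if $r=1$, and $w=\Theta(k^{2r})$ for every fixed $r$.*

*Proof.* (a) There are at most $k^{2r}$ cells, and irredundancy gives $w\le|G|$. For a fixed tuple $u$, the nonempty cells $\{\pi:u\pi=v\}$ partition $G$. So $w$ is at least the size of the orbit of $u$, which gives the other claims.

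(b) Assume that $G$ is nontrivial. Choose an inclusion-minimal set $x_1,\dots,x_h$ fixed pointwise only by the identity. Each orbit has size at most $w$, so $|G|\le w^h$.

By minimality, some $\pi_j\in G$ moves $x_j$ and fixes every other $x_i$. Among $x_1,\dots,x_h$, the product $\rho_j=\pi_1\cdots\pi_j$ moves exactly $x_1,\dots,x_j$. Indeed, once $\pi_i$ has moved $x_i$, factors that fix $x_i$ cannot bring it back. Let $\rho_0$ be the identity.

Let $D_0$ consist of the elements of $G$ that fix $x_1$, and $D_h$ of those that move $x_h$. For $0<j<h$, let $D_j$ consist of those that move $x_j$ and fix $x_{j+1}$. These sets cover $G$, and $\rho_j$ lies only in $D_j$. Since $r\ge2$, each $D_j$ is a union of cells. None of these cells contains two of the $\rho_j$, so an irredundant subcover has at least $h+1$ members. Thus $h\le w-1$.

(c) For $r=1$, cells correspond to positions in a $k\times k$ matrix. The Frobenius–König theorem states that a set of positions meets every permutation if and only if it contains an $s\times s'$ submatrix with $s+s'=k+1$ (see Minc 1978). The minimal such sets are therefore exactly these submatrices, and the largest has $\lfloor(k+1)^2/4\rfloor$ positions.

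For general $r\le k$, take $r$ disjoint blocks of $h=\lfloor k/r\rfloor$ parameters, and a largest such submatrix for each block. Cover the group by two families of cells. The first says that a parameter of a block goes to a specified point outside that block. The second prescribes one position from each of the $r$ submatrices.

By the minimality of the submatrices, every cell of the second family contains a block-preserving permutation that lies in no other listed cell. An irredundant subcover must keep all of these cells. Hence $w\ge\lfloor(h+1)^2/4\rfloor^r$, and (a) gives the upper bound. ∎

**Example.** A move that deletes $\mathit{at}(x)$ and adds $\mathit{at}(y)$ has no symmetry, so its exponent is $1$. The action from the introduction has exponent $2$. A rotation of four cars, as in Scanalyzer, deletes $\mathit{on}(c_i,s_i)$ and adds $\mathit{on}(c_i,s_{i-1})$ for $i$ modulo $4$. Its group is cyclic of order $4$, and only the identity fixes $c_1$, so its exponent is $4$. Five interchangeable parameters with unary predicates give $120$ matchings per step, but exponent $9$.

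## 5 Limitations of Safe Learning from Logs

We give two further lower bounds. Both concern a single action, logged by name, whose only effect is to add a nullary fact $\mathit{done}$. This fact is false in all initial states.

#### Random states

The distribution in Theorem 1(b) is chosen by an adversary. A superpolynomial cost remains for uniformly random states.

**Theorem 5.** *Let there be $m$ objects and $m$ unary predicates. Let the action have one parameter $x$, with preconditions $p(x)$ for $p$ in an unknown set $I$. Suppose that each trace is one step from a uniformly random state in which the action is applicable. For $\varepsilon=\delta=1/8$, a learner that succeeds for every $I$ needs $m^{\Omega(\log m)}$ traces.*

*Proof.* Let $s$ be the least integer with $\lambda:=m2^{-s}\le(\ln m)^2/16$. Then $\lambda>(\ln m)^2/32$, and $\ln m\le s\le\log_2m$ for large $m$. Form $s$ disjoint groups of $q=\lfloor m/s\rfloor$ predicates, and consider the $q^s$ sets $I$ with one predicate from each group.

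Say that a state *blocks* $I$ if no object satisfies all of $I$. A uniform state does so with probability $\theta=(1-2^{-s})^m\le e^{-\lambda}$. Let $Y$ count the sets that it blocks.

Disjoint sets are blocked independently. Two sets sharing $j\ge1$ predicates are both blocked with probability

$$(1-2^{1-s}+2^{j-2s})^m\le\theta^2\exp(4\lambda2^{j-s})\le\theta^2\exp(4\lambda j/s)\le\theta^2m^{j/4},$$

where we used $2^j/j\le2^s/s$. At most a fraction $\binom sjq^{-j}$ of all pairs share $j$ predicates. Therefore

$$\mathbb E[Y^2]/\mathbb E[Y]^2\le(1+m^{1/4}/q)^s=1+o(1).$$

Now choose one of these sets $I$ uniformly, and then a uniform state that blocks it. This state has density $Y/\mathbb E[Y]$ relative to a uniform state. By Cauchy–Schwarz, the two distributions have total variation distance $o(1)$.

Train the learner on uniform states, as happens when the precondition is empty. It allows the action in a fresh uniform state with probability at least $(7/8)^2>3/4$. By the preceding paragraph and averaging, there is a fixed $I$ such that, with probability at least $3/4-o(1)$, it allows the action in some state that blocks $I$.

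The sample generated under this $I$ is within total variation distance $t\theta$ of a uniform sample. The learner is then unsafe with probability at least $3/4-o(1)-t\theta$. This forces $t\ge e^\lambda/2$ for large $m$. ∎

#### Unknown number of parameters

In the task of Balyo et al., the number of parameters is not given. Without a bound on it or an assumption such as transparency, a safe learner can be forced to do little better than memorise states.

**Theorem 6.** *Consider all STRIPS schemas with the single effect $\mathit{done}$, over five fixed predicates and $m$ predicates of arity $r$. Let $V=mn^r\ge4$. On instances with $n+2$ objects, the sample complexity is $\Omega(2^V/(V\varepsilon))$.*

*Proof.* We encode a disjunction by existential variables and fixed facts, a familiar technique in database theory (see Gottlob and Papadimitriou 2003). The objects are $1,\dots,n,\alpha,\beta$. Every state contains

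- $\mathit{left}(\alpha)$ and $\mathit{right}(\beta)$;
- $\mathit{step}(\alpha,\alpha)$, $\mathit{step}(\alpha,1)$, $\mathit{step}(1,\beta)$ and $\mathit{step}(\beta,\beta)$;
- $\mathit{next}(\alpha,\alpha)$, $\mathit{next}(\beta,\beta)$ and $\mathit{next}(i,i+1)$ for $i<n$;
- $p(\alpha,\dots,\alpha)$ and $p(\beta,\dots,\beta)$ for each of the $m$ predicates $p$.

These $m$ predicates have $V$ facts over $1,\dots,n$. For a set $Y=\{f_1,\dots,f_h\}$ of $h=\lfloor V/2\rfloor$ of them, let $S_Y$ contain the fixed facts and those of the $V$ facts that lie outside $Y$. Let $R_Y$ add $\mathit{done}$ to $S_Y$.

The schema of $M_Y$ has parameters $x$, $x'$ and $y_{e,i}$ for $1\le e\le h$ and $1\le i\le n$. Its preconditions are

- $\mathit{left}(x)$ and $\mathit{right}(x')$;
- $\mathit{step}$ atoms along the sequence $x,y_{1,1},\dots,y_{h,1},x'$;
- $\mathit{next}$ atoms along each row $y_{e,1},\dots,y_{e,n}$;
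- each $f_e$, with every object $i$ replaced by $y_{e,i}$.

A $\mathit{step}$-walk from $\alpha$ to $\beta$ visits $1$ exactly once, and it can do so at any position $e$. Row $e$ is then bound to $1,\dots,n$. Every other row is constantly $\alpha$ or $\beta$, and satisfies its atoms. So the action is applicable exactly when some fact of $Y$ is true.

It follows that $R_{Y'}\in T(M_Y)$ exactly when $Y\ne Y'$. This is a star of size $\binom Vh\ge2^V/(V+1)$, and Lemma 2 applies. ∎

These schemas have only $nh+2$ parameters. With arguments logged and $r$ fixed, polynomially many traces in $m$ and $n$ suffice for them, by Lemma 1 with one test per lifted precondition.

#### Scope of the bounds

Theorem 1 is a worst-case statement as $m$ grows, and its constants can be large. Known invariants among the free predicates may reduce the cost.

The exact exponent assumes that no logged action both adds and deletes the same free fact. Without this assumption, the boundary between polynomial and exponential cost is unchanged. To see this, check each predicate with the full STRIPS semantics, and use patterns of size $b$ on transitions with at most $b$ candidates per core model. One predicate refutes each wrong candidate, so the argument of Lemma 5 applies. In that case we only know that the cost lies between orders $m^w$ and $m^b$.

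Our lower bounds concern allowing a fresh trace. In a general domain, a planner might reach the same goal by another route. In Theorems 5 and 6, the goal $\mathit{done}$ has no other route, so these bounds also hold for safely solving a fresh problem.

## 6 Conclusion

For boundedly many schemas of bounded arity, under the assumptions of Section 4.1, safe learning takes either $\Theta(m^w)$ or $2^{\Theta(m)}$ traces. The exponent is the width of the set of ground actions compatible with a logged step, and a polynomial-time algorithm attains it. For transparent actions, we computed the strongest safe model and expressed the exponent through the symmetries of the effects.

These results indicate which arguments are worth logging. Transparent actions with distinct, asymmetric effects need neither arguments nor names to be learned at the linear rate. Symmetric effects raise the exponent. An argument that is revealed neither by the state change nor by known predicates can make the cost exponential.

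Two questions remain open: the exact exponent when an action may add and delete the same free fact, and the effect of invariants on the free predicates.
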